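# The price of a reference panel: minimax prediction from marginal information under strong linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction in sparse linear regression when the data are marginal statistics from $n$ individuals and the covariates of an independent reference panel of size $n_r$. The error bound for the REMI estimator deteriorates with the norm of the coefficient vector and with collinearity. We determine how much of this deterioration is unavoidable. Let the design be a mixture of two Gaussian populations with bounded spectra and bounded signal variance. Let the $p$ coefficients be $s$-sparse with Euclidean norm at most $R$, where $R\ge e$, and put $\delta=s\log(ep/s)/n_r$. Suppose that $s$ exceeds an absolute constant, $p\ge\max\{10s,n_r\}$, $\delta\le1$ and $n\ge n_r\log R$. Then the minimax prediction risk has order $\min\{1,\delta R/\log R\}$. For linear scores, which include REMI, it has order $\min\{1,\delta R^2/\log R\}$. In contrast, $n_r$ complete records give risk $O(\delta)$ for every $R$. The linear dependence on $R$ is attainable, up to logarithms, for all sub-Gaussian designs. Finally, for $p$ variants in Hardy–Weinberg equilibrium, an additive binary trait and exactly known single-variant tables, a small constant risk requires a panel of size $p^{(1/2+o(1))p}$ in the worst case.

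**Keywords:** Genome-wide association studies, marginal information, reference panel, minimax lower bound.

## 1 Introduction

Sparse regression is a standard tool for predicting a trait from many genetic variants. The response $y$ is related to a centered vector $x\in\mathbb R^p$ by
$$y=x^T\beta^*+\epsilon,\tag{1}$$
where $\beta^*$ has at most $s$ nonzero entries. In genome-wide association studies (GWAS), the records $\{\mathbf X,\mathbf y\}$ of the $n$ participants are seldom released. The analyst has marginal statistics such as $\widetilde{\mathbf y}=\mathbf X^T\mathbf y/n$, together with the genotypes $\mathbf X_r$ of $n_r$ other individuals.

Huang, Jiao, Liu and Yang [6] named this problem regression with marginal information (REMI). With $\widehat\Sigma_r=\mathbf X_r^T\mathbf X_r/n_r$, they studied the minimizer of
$$\beta^T\widehat\Sigma_r\beta-2\beta^T\widetilde{\mathbf y}+\lambda\|\beta\|_1$$
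for sub-Gaussian designs; see also [10]. When the constants are traced through its proof, their prediction bound contains the term
$$\frac{\|\beta^*\|_1^2}{\phi_0}\cdot\frac{s\log p}{n_r},\tag{2}$$
where $\phi_0$ is a restricted eigenvalue of $\widehat\Sigma_r$. Their conclusion that a small panel suffices treats the first factor as a constant. However, linkage disequilibrium (LD) makes neighboring variants nearly collinear. Then $\phi_0$ is small, and $\beta^*$ can be large even though the trait has bounded variance.

Earlier work bearing on this factor falls into three groups.

(a) *Theory for reference panels.* Li, Cai and Li [8] found the minimax rate for Gaussian designs whose covariance $\Sigma$ has eigenvalues bounded away from zero and infinity. There the panel costs $\beta^{*T}\Sigma\beta^*\,s\log p/n_r$. This is the closest result to ours. Its eigenvalue condition makes $\|\beta^*\|_2^2$ comparable to the signal variance, so it cannot separate the two. Knight and Duan [7] treat several tasks jointly, and Su et al. [15] compute exact asymptotic risks of particular estimators.

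(b) *Prediction from complete records without eigenvalue conditions.* For bounded responses, a nonlinear predictor attains excess risk $O(p/n)$ under every design [4]; see also [11, 16]. Linear predictors confined to a ball of radius $R$ can be forced to pay $\min\{1,R^2/n\}$ [14]. Thus, with complete records, dependence on the norm can be removed by using a nonlinear predictor.

(c) *Learning from averages.* Daniely and Feldman [3] showed that a norm-like quantity, the margin complexity, governs classification from label-dependent averages fixed in advance. Their lower bound exploits errors in the reported averages. In our problem the averages can be arbitrarily accurate.

Three questions remain. First, can any method remove the first factor of (2), as is possible with complete records? Second, if not, what is the correct factor? Third, how large a panel does strong LD require?

We answer them for a cohort drawn from two Gaussian populations, under the conditions of Theorem 1. The correct factor is $R/\log R$, where $R$ bounds $\|\beta^*\|_2$. Up to a logarithm, it is the geometric mean of the factors for complete records and for linear scores. If $\phi$ bounds the smallest eigenvalue of $\Sigma$ from below, the critical panel size is $s\log(ep/s)/\{\sqrt\phi\log(1/\phi)\}$. The lower bounds hold however large the GWAS is, and with a panel drawn from exactly the same distribution as the cohort.

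Section 2 gives the model and Section 3 the predictors. Section 4 states the rates. Section 5 presents the least favorable design and an example with discrete genotypes. Proofs are in the Appendix.

## 2 The model

### 2.1 Marginal information

The cohort consists of $n$ independent copies of $(x,y)$. As in [6], the marginal information is
$$\mathcal M=\big(\mathbf X_j^T\mathbf y,\ \mathbf X_j^T\mathbf X_j\ (j\le p);\ \mathbf y^T\mathbf y\big).$$
It determines the slopes and standard errors of all univariate regressions through the origin. The panel $\mathbf X_r$ consists of $n_r$ further independent copies of $x$, and $x_{\rm new}$ is one more.

A *predictor* is any measurable function $\widehat f$ of $(\mathcal M,\mathbf X_r,x_{\rm new})$. Its risk is
$$\mathcal R(\widehat f)=\mathbb E\,(\widehat f-x_{\rm new}^T\beta^*)^2 .$$
A *linear score* is a predictor $x_{\rm new}^T\widehat\beta$, where $\widehat\beta\in\mathbb R^p$ is any function of $(\mathcal M,\mathbf X_r)$. Both versions of REMI give linear scores, whatever penalty, blocking or shrinkage is used.

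### 2.2 Two populations in GWAS

A cohort may pool populations with different LD. Let each individual have a label $k\in\{1,2\}$, drawn with probabilities $\pi_1,\pi_2$, and let $x\sim N(0,\Sigma_k)$ given $k$. Write $\Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2$. The noise in (1) is $N(0,1)$ and independent of $(k,x)$.

The class $\mathcal P(s,R)$ consists of all such laws with
$$\Sigma_{jj}=1\ (j\le p),\qquad \Sigma_k\preceq8I,\qquad \beta^{*T}\Sigma_k\beta^*\le1,\qquad \|\beta^*\|_0\le s,\qquad\|\beta^*\|_2\le R .$$
These designs are sub-Gaussian with an absolute constant. Throughout,
$$D=s\log(ep/s),\qquad \delta=D/n_r,\qquad L=\log R .$$
The letters $c,C$ denote positive absolute constants that may change between lines. The symbol $\asymp$ means equality up to such constants.

## 3 Predictors and practical issues

### 3.1 A constrained criterion

For a positive semidefinite matrix $\widehat\Sigma$, let
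$$\widehat\beta(\widehat\Sigma)\in\arg\min\big\{\beta^T\widehat\Sigma\beta-2\beta^T\widetilde{\mathbf y}:\ \|\beta\|_0\le s,\ \|\beta\|_2\le R\big\},\tag{3}$$
chosen as a measurable function of $(\widehat\Sigma,\widetilde{\mathbf y})$. This requires $s$, $R$ and a search over supports. We use it to identify the statistical limit and make no claim of computational efficiency.

### 3.2 Reference panel

The panel can enter (3) in two ways:
$$\widehat f_{\rm lin}=x_{\rm new}^T\widehat\beta(\widehat\Sigma_r),\qquad 
\widehat f_+=x_{\rm new}^T\widehat\beta\Big(\frac{\mathbf X_r^T\mathbf X_r+x_{\rm new}x_{\rm new}^T}{n_r+1}\Big).$$
The second predictor adds the target individual to the panel, so it is not a linear score. Adding the test point to the Gram matrix is a device of Vovk [17] and of Azoury and Warmuth [2].

## 4 Theoretical properties

The exact rates are proved under the conditions
$$s\ge s_0,\qquad p\ge10s,\qquad D\le n_r\le p,\tag{4}$$
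where $s_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Assume (4), $R\ge e$ and $n\ge n_r\log R$.*

*(i) Over all predictors,*
$$\inf_{\widehat f}\ \sup_{\mathcal P(s,R)}\mathcal R(\widehat f)\asymp\min\Big\{1,\ \frac{s\log(ep/s)}{n_r}\cdot\frac R{\log R}\Big\}.$$

*(ii) Over linear scores,*
$$\inf_{\widehat f\ {\rm linear}}\ \sup_{\mathcal P(s,R)}\mathcal R(\widehat f)\asymp\min\Big\{1,\ \frac{s\log(ep/s)}{n_r}\cdot\frac{R^2}{\log R}\Big\}.$$

*The rates are attained by $\widehat f_+$ and $\widehat f_{\rm lin}$ respectively, or by zero when the minimum equals one. The lower bounds hold for every $n\ge n_r$. They remain valid if $\mathbf y$, the proportions $\pi_k$ and the labels of the cohort and panel are disclosed.*

Part (ii) is a sharp sparse counterpart, for marginal information, of the $R^2$ phenomenon in [14]. Part (i) is the main result. The next statement shows that its factor $R/\log R$ comes from using pooled marginal information.

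**Proposition 2.** *Under the conditions of Theorem 1, risk at most $C\delta$ is attainable over $\mathcal P(s,R)$ in each of the following situations.*

*(i) The data are $n_r$ complete records $(x_i,y_i)$, without population labels.*

*(ii) The vector $\mathbf X^T\mathbf y$ is reported separately for the two populations, the proportions $\pi_k$ and the labels of the panel and target are known, and $R\le ep/s$.*

Theorem 1 can also be expressed through the strength of LD.

**Corollary 3.** *Assume (4), $0<\phi\le1/25$ and $n\ge n_r\log(1/\phi)$. Consider the laws in $\mathcal P(s,\infty)$ with $\Sigma\succeq\phi I$, and put*
$$N_1=\frac{s\log(ep/s)}{\sqrt\phi\,\log(1/\phi)},\qquad N_2=\frac{s\log(ep/s)}{\phi\,\log(1/\phi)} .$$
*The minimax risk is at most $CN_1/n_r$, and it is at least $c$ when $n_r\le cN_1$. For linear scores the same statements hold with $N_2$ in place of $N_1$.*

Here $\phi$ concerns the population covariance, whereas $\phi_0$ in (2) concerns the panel.

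The last result of this section shows that no sub-Gaussian design is much harder than two Gaussian populations. It needs neither (4) nor an eigenvalue condition. Write $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$.

**Theorem 4.** *Let $(x,y)$ have any law with $\mathbb E[y\mid x]=x^T\beta^*$, $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le R$ and $\|y\|_{\psi_2}\le3$. Suppose that $\|v^Tx\|_{\psi_2}\le K\|v\|_2$ for all $2s$-sparse $v$, where $KR\ge1$. If $n>n_r\ge2$, then*
$$\mathcal R(\widehat f_+)\le CKR\,\frac{s\log(pn_r)\log n_r}{n_r}.$$
*The same bound holds when $\widetilde{\mathbf y}$ is replaced by $\mathbb E[xy]$.*

**Remark 5.** For bounded $R$, both rates in Theorem 1 reduce to $\delta$, in agreement with [8]. For large $R$, the theorem shows how far (2) can be improved on $\mathcal P(s,R)$. Its first factor can be replaced by $R^2/\log R$ for a linear score and by $R/\log R$ for a general predictor. Neither can be lowered. In particular, the signal variance, which suffices in [8], cannot replace the norm.

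## 5 Examples

### 5.1 A minority population that hides the signal

Put $s'=\lfloor s/2\rfloor-1$ and $q=\lfloor p/2\rfloor-1$. The unknown parameter is an $s'$-sparse unit vector $u\in\mathbb R^q$. Let population 2 have proportion $\pi\le1/R$, and fix a small constant $h\in(0,1/8]$. Define
$$h_1=\Big(\frac{R\pi h}{1-\pi}\Big)^{1/2},\qquad\tau_1=\frac{h_1}R,\qquad h_2=-h,\qquad\tau_2=1 .$$
Then $|h_k|\le1/2$, $\tau_k\le1$ and
$$\pi_1\tau_1h_1+\pi_2\tau_2h_2=0.\tag{5}$$
In population $k$, take independent $w\sim N(0,I_q)$ and $\eta\sim N(0,1)$, and set
$$f=h_ku^Tw+\sqrt{1-h_k^2}\,\eta,\qquad z=\tau_kw,\qquad z_0=f/R-u^Tz,\qquad\bar z=(z_0,z).$$

The pooled variances $\mathbb Ez_j^2$, $0\le j\le q$, do not depend on $u$. They are at most $R^{-2}+\pi(1+1/R)^2\le5/6$. Let $b$ have independent $N(0,1-\mathbb Ez_j^2)$ coordinates, independent of everything else. Define
$$x=(b+\bar z,\ b-\bar z),\qquad\beta_u=\tfrac R2\,(1,u,-1,-u),\tag{6}$$
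adding an independent $N(0,1)$ covariate with coefficient zero if $p$ is odd.

We have $x^T\beta_u=f$, which is $N(0,1)$ in both populations. Also $\|\beta_u\|_2=R$, $\|\beta_u\|_0\le s$ and $\Sigma_{jj}=1$. Apart from the added covariate, $\Sigma_k$ is orthogonally similar to $2\,\mathrm{diag}(\mathrm{Cov}\,b,\mathrm{Cov}_k\bar z)$, and $\mathrm{Cov}_k\bar z\preceq(1/R+\sqrt2)^2I\preceq4I$. So this law belongs to $\mathcal P(s,R)$.

In each population, $(f,w)$ has covariance at least $I/2$. Hence, for all $v_0\in\mathbb R$ and $v\in\mathbb R^q$,
$$\mathbb E(v_0z_0+v^Tz)^2\ge\tfrac12\big(v_0^2/R^2+\pi\|v-v_0u\|_2^2\big).\tag{7}$$
Since $v_0^2+\|v\|_2^2\le3(v_0^2+\|v-v_0u\|_2^2)$ and $\mathrm{Cov}\,b\succeq I/6$, it follows that
$$\Sigma\succeq\tfrac13\min\{R^{-2},\pi\}\,I.\tag{8}$$

The variants come in pairs, which are in very strong LD in the majority and in weaker LD in the minority. In the majority, $z_0=\sqrt{1-h_1^2}\,\eta/R$, so the genotypes say nothing about $u$. By (5), the minority cancels every trace of $u$ in $\mathbb E[xy]$.

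Each minority member of the panel carries about $\log R$ nats about $u$, by the Gaussian channel count familiar from sparse recovery [12]. So $u$ stays hidden up to $\pi\asymp\delta/\log R$. The hidden part of the signal in the majority has variance $h_1^2\asymp R\pi$, which is $R$ times the minority's share of the cohort. The Appendix makes this rigorous and shows that the sampling fluctuations of $\mathcal M$ do not reveal $u$ either.

### 5.2 Genotype data

For discrete genotypes we can drop the norm bound. Let $\mathcal G_p$ consist of the laws with $x=(a+a')/2$, where the haplotypes $a,a'$ are independent draws from one mean-zero law on $\{-1,1\}^p$, and with $y\in\{-1,1\}$ satisfying $\mathbb E[y\mid x]=x^T\beta^*$ for some $\beta^*$. Every variant then has allele frequency $1/2$ and is in Hardy–Weinberg equilibrium.

**Theorem 6.** *Suppose the analyst is given the exact joint law of $(x_j,y)$ for each $j$, together with a panel. The smallest panel size for which some predictor has risk at most $1/100$ throughout $\mathcal G_p$ is $p^{(1/2+o(1))p}$ as $p\to\infty$.*

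By [4], $O(p)$ complete records give the same accuracy.

## 6 Discussion

We have determined the minimax prediction risk from marginal information for two Gaussian populations, in the regime of Theorem 1. Strong LD and population structure together inflate the cost of the panel by the factor $R/\log R$. No enlargement of the GWAS removes this factor. Complete records remove it, and so do population-specific statistics under the conditions of Proposition 2.

These are worst-case statements. The examples rely on large effects that nearly cancel, and we do not claim that this is typical of real traits. For general sub-Gaussian designs our bounds differ by logarithmic factors. The lower bound in Theorem 6 concerns exact tables, and we have not proved it for tables from a finite cohort. Whether a polynomial-time method attains the rate in Theorem 1(i) is open.

## Appendix

We first record three known facts.

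**Lemma 7.** *(i) ([5], Proposition 10.4.) If $G$ is an $N\times d$ standard Gaussian matrix with $d\ge2$ and $N\ge d+4$, then for $t\ge1$,*
$$\mathbb P\Big\{\sigma_{\min}(G)\le\frac{N-d+1}{et\sqrt N}\Big\}\le t^{-(N-d)} .$$

*(ii) (Sparse Varshamov–Gilbert lemma; [13], Lemma 4.14.) If $1\le s'\le q/8$, there is a set $U$ of $s'$-sparse unit vectors in $\mathbb R^q$, with pairwise squared distances at least $1/2$, such that $\log|U|\ge\frac{s'}8\log(1+\frac q{2s'})$.*

*(iii) (Alon and Vu [1].) There are invertible matrices $A\in\{-1,1\}^{p\times p}$ whose inverse has an entry of magnitude $p^{(1/2+o(1))p}$.*

Lemmas 8 and 9 concern a law in $\mathcal P(s,R)$ and are used for the upper bounds. Define
$$\|\zeta\|_{(k)}=\sup\{\zeta^Tv:\ \|v\|_0\le2s,\ v^T\Sigma_kv\le1\}.$$

**Lemma 8.** *Let $(k_i,x_i,y_i)$, $i\le N$, be an i.i.d. sample. Let $r_i=y_i$ for all $i$, or $r_i=x_i^T\beta^*$ for all $i$. Then*
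$$\mathbb E\Big\|\frac1N\sum_{i:k_i=k}x_ir_i-\pi_k\Sigma_k\beta^*\Big\|_{(k)}^2\le\frac{C\pi_kD}N .$$

**Proof of Lemma 8.** Let $\sigma^2\le2$ be the variance of $r_i$ in population $k$. The case $\sigma=0$ is trivial. Otherwise write $x_i=\Sigma_k\beta^*r_i/\sigma^2+e_i$, where $e_i$ is centered Gaussian, independent of $r_i$, with covariance at most $\Sigma_k$. The vector in the lemma equals
$$\Big(\frac1N\sum_{k_i=k}\frac{r_i^2}{\sigma^2}-\pi_k\Big)\Sigma_k\beta^*+\frac1N\sum_{k_i=k}r_ie_i .$$
The scalar in parentheses has second moment at most $3\pi_k/N$, and $\|\Sigma_k\beta^*\|_{(k)}\le1$.

Given the labels and the $r_i$, the second term is Gaussian with covariance at most $N^{-2}\sum_{k_i=k}r_i^2\,\Sigma_k$. For $e\sim N(0,\Sigma_k)$, the quantity $\|e\|_{(k)}^2$ is a maximum of $\binom p{2s}\le e^{2D}$ chi-square variables with at most $2s$ degrees of freedom. Its mean is therefore at most $CD$. By Jensen's inequality, a smaller covariance cannot increase this mean. Since $\mathbb E\sum_{k_i=k}r_i^2\le2N\pi_k$, the lemma follows. $\square$

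**Lemma 9.** *Let $\widehat\Sigma_k=m^{-1}\sum_{i:k_i=k}x_ix_i^T$ be formed from a sample of size $m$. Suppose that $1\le\log T\le D/s$ and $m\pi_k\ge64D/\log T$. Then there is an event $\mathcal E_k$ of probability at least $1-2e^{-m\pi_k/32}$ on which*
$$v^T\widehat\Sigma_kv\ge cT^{-1/2}\pi_k\,v^T\Sigma_kv\qquad\text{for all $2s$-sparse }v .$$

**Proof of Lemma 9.** Put $\mu=m\pi_k\ge64s$. The number $N$ of members of population $k$ is at least $\mu/2$, except with probability $e^{-\mu/8}$. Condition on such labels.

On a support $S$ of size $2s$, their design matrix has the law of $G(\Sigma_k)_{SS}^{1/2}$. Lemma 7(i) with $t=T^{1/4}$ gives $\sigma_{\min}(G)^2\ge N/(4e^2\sqrt T)$, except with probability $T^{-N/8}\le e^{-\mu\log T/16}$. There are at most $e^{2D}\le e^{\mu\log T/32}$ supports, and a union bound finishes the proof. $\square$

Lemmas 10 and 11 are used for the lower bounds. We write $\circ$ for the entrywise product and $\mathrm{TV}$ for the total variation distance between laws.

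**Lemma 10.** *Let $N\ge8$, $|\kappa|\le1/2$ and $\|u\|_2=1$, and let $r\in\mathbb R^N$ satisfy $N/2\le\|r\|_2^2\le2N$. Let $W\in\mathbb R^{N\times q}$ have independent Gaussian rows with means $\kappa r_iu$ and covariance $\Gamma=I-\kappa^2uu^T$. Then $J=(W^Tr,\mathrm{diag}\,W^TW)$ satisfies*
$$\mathrm{TV}(J,J+t)\le C\|t\|_2/\sqrt N\qquad\text{for all }t\in\mathbb R^{2q}.$$

**Proof of Lemma 10.** Rotating $r$ to the first axis gives $J=(\|r\|_2A,\ A\circ A+Q)$. Here $A\sim N(\kappa\|r\|_2u,\Gamma)$, and $Q$ lists the column sums of squares of $N-1$ further independent $N(0,\Gamma)$ rows.

Since $\Gamma\succeq I/2$, each of these rows is a $N(0,I/2)$ vector plus an independent remainder. Given the remainders, the variables $2Q_j$ are independent noncentral $\chi^2_{N-1}$. Hence $2Q$ has the law of a vector of i.i.d. $\chi^2_{N-2}$ variables plus an independent vector. The location family of $\chi^2_{N-2}$ has Fisher information $1/\{2(N-6)\}$. Integrating the score along a segment gives
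$$\mathrm{TV}(Q,Q+v)\le C\|v\|_2/\sqrt N .$$

Write $t=(t_1,t_2)$ and $\alpha=t_1/\|r\|_2$. We may assume $\|\alpha\|_2\le1$, since otherwise the claim is trivial. The bijection that takes $J$ to $(A,Q)$ takes $J+t$ to
$$(A+\alpha,\ Q+t_2-2\alpha\circ A-\alpha\circ\alpha).$$
Remove the second shift conditionally on $A$, and then remove the first. This gives
$$\mathrm{TV}(J,J+t)\le\|\alpha\|_2+CN^{-1/2}\,\mathbb E\|t_2-2\alpha\circ A-\alpha\circ\alpha\|_2 .$$
Finally, $\mathbb EA_j^2\le1+N/2\le N$, so $\mathbb E\|\alpha\circ A\|_2\le\sqrt N\|\alpha\|_2$. $\square$

Under (4), the set $U$ of Lemma 7(ii) satisfies $\log|U|\ge c_0D$ for an absolute $c_0>0$. Put $c_1=\min\{c_0/10,1/e\}$.

**Lemma 11.** *There are absolute constants $h$ and $C_1$ with the following property. Assume (4), and let $u$ be uniform on $U$ in model (6). Suppose that*
$$1\le L\le D/s,\qquad\pi R\le1,\qquad n\pi\ge C_1,\qquad n_r\pi L\le c_1D .$$
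*Then every guess of $u$ based on $\mathcal M$, $\mathbf X_r$, $\mathbf y$ and the labels is wrong with probability at least $1/2$.*

**Proof of Lemma 11.** Let $\mathbf Z$, $\mathbf Z_0$ and $\mathbf B$ hold the cohort values of $z$, $z_0$ and $b$. Define
$$S=(\text{cohort labels},\ \mathbf y,\ \mathbf Z^T\mathbf y,\ \mathrm{diag}\,\mathbf Z^T\mathbf Z),\qquad S_0=(\mathbf Z_0^T\mathbf y,\ \mathbf Z_0^T\mathbf Z_0).$$
Given the labels and $(\mathbf y,\mathbf Z_0,\mathbf Z)$, the triples $(\mathbf B_j^T\mathbf y,\mathbf B_j^T\mathbf Z_j,\mathbf B_j^T\mathbf B_j)$ are independent. By rotation invariance, the law of each depends only on the Gram matrix of $(\mathbf y,\mathbf Z_j)$. So $\mathcal M$ can be generated from $(S,S_0)$ without knowing $u$. It remains to bound the information in $S$, in $S_0$ and in the panel.

*Step 1: the statistic $S$.* Put $r=y/\sqrt2$ and $\kappa_k=h_k/\sqrt2$. Then $r\sim N(0,1)$ is independent of $k$, and
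$$w\mid k,r\ \sim\ N(\kappa_kru,\ I-\kappa_k^2uu^T).$$
We can therefore realize $w$ as
$$w=g+du,\qquad d=\kappa_kr-\big(1-\sqrt{1-\kappa_k^2}\big)u^Tg,$$
with $g\sim N(0,I_q)$ independent of $(k,r)$. Replacing every $w$ by its $g$ turns $S$ into a statistic $S^\circ$ whose law does not depend on $u$.

The contributions of one individual to $(\mathbf Z^T\mathbf y/\sqrt2,\mathrm{diag}\,\mathbf Z^T\mathbf Z)$ before and after the replacement differ by
$$t=\big(\tau_k\,r\,d\,u,\ \ \tau_k^2(2d\,u\circ g+d^2u\circ u)\big).$$
The first component has mean zero by (5). The second has mean zero because $w$ and $g$ are both $N(0,I_q)$ given $k$. Since $\mathbb E[d^4\mid k]\le Ch_k^4$ and $\mathbb E\|u\circ g\|_2^4\le3$,
$$\mathbb E\|t\|_2^2\le C\sum_k\pi_k\tau_k^2h_k^2\le C\pi h^2 .$$

Split the cohort into two fixed halves and make the replacement one half at a time. At each stage the total shift is a sum of independent centered vectors, so its expected norm is at most $Ch\sqrt{n\pi}$.

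The half that is not being changed contains some number $N$ of minority members. By Chebyshev's inequality, except with probability $C/(n\pi)$, we have $N\ge n\pi/4\ge8$ and their values of $r$ have sum of squares in $[N/2,2N]$. Condition on all labels, all responses, and the vectors $(w,g)$ of everyone except these $N$ individuals. The shift is then fixed, and Lemma 10 applies to their contribution. We use $\kappa=\kappa_2$ at the first stage and $\kappa=0$ at the second. Hence
$$\mathrm{TV}(S,S^\circ)\le Ch+C/(n\pi)\le1/10$$
for every $u$, once $h$ is small and $C_1$ is large.

Couple $S$ and $S^\circ$ so that the event $E=\{S\ne S^\circ\}$ has probability at most $1/10$. Since $S^\circ$ is independent of $u$,
$$I(u;S)\le I(u;1_E\mid S^\circ)+I(u;S\mid S^\circ,1_E)\le\log2+\tfrac1{10}\log|U| .$$

*Step 2: the statistic $S_0$.* Let $H$ denote differential entropy. The law of $(z_0,y)$ does not depend on $u$ and has bounded fourth moments. So both coordinates of $S_0$ have variance at most $Cn$, and $H(S_0)\le\log n+C$.

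Given $(u,k,w,y)$, the variable $f$ is Gaussian with variance $(1-h_k^2)/(2-h_k^2)\ge1/3$. Thus, given $u$, the labels, $\mathbf Z$ and $\mathbf y$, we can write $\mathbf Z_0=\mu+\sigma\mathbf g$. Here $\sigma^2=1/(3R^2)$, and $\mathbf g\sim N(0,I_n)$ is independent of the random vector $\mu$. Condition on $\mu$ as well.

Now $\mathbf Z_0^T\mathbf y$ is Gaussian with variance $\sigma^2\|\mathbf y\|_2^2$. Given its value, $\mathbf Z_0^T\mathbf Z_0$ has the law of $\sigma^2\chi^2_{n-2}$ plus an independent variable. The density of $\chi_{n-2}^2$ is at most $C/\sqrt n$, and $\mathbb E\log\|\mathbf y\|_2^2\ge\log n-C$. Conditioning reduces entropy, so $H(S_0\mid S,u)\ge\log n+3\log\sigma-C$. Therefore
$$I(u;S_0\mid S)\le3L+C .$$

*Step 3: the panel.* For a majority member, the law of $x$ does not depend on $u$. For a minority member, the separate laws of $b$, $z$ and $z_0$ do not depend on $u$. The Kullback–Leibler divergence of their joint law from their product is
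$$\frac12\log\frac{\mathrm{Var}_2(z_0)}{\mathrm{Var}_2(z_0\mid z)}\le\frac12\log\frac{(1+1/R)^2}{(1-h^2)/R^2}\le\log(2R)\le2L .$$
So the panel and its labels carry at most $2n_r\pi L\le\frac15\log|U|$ nats about $u$.

*Conclusion.* The panel and cohort are independent given $u$. The total information $I$ therefore satisfies
$$I+\log2\le\tfrac3{10}\log|U|+CL\le\tfrac12\log|U| ,$$
where we used $L\le D/s$ and $s\ge s_0$. Fano's inequality completes the proof. $\square$

We can now prove the main results.

**Proof of Theorem 1.** We may assume that $\delta R/L\le e$. Otherwise both rates equal one and the zero predictor gives the upper bounds. For the lower bounds, we then decrease $R$ until $\delta R/\log R=e$, which is possible because $\delta\le1$.

Since $n_r\le p$, this assumption gives $R/\log R\le(ep/s)/\log(ep/s)$. Hence $R\le ep/s$, that is,
$$1\le L\le D/s.\tag{9}$$

*Lower bounds.* Use model (6) with $\pi=c_1\delta/L$. Then $\pi R\le1$, and $n\pi\ge c_1s\ge C_1$ for $n\ge n_r$ and large $s_0$. So Lemma 11 applies.

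(i) The majority law $P_1$ of $x$ does not depend on $u$. For distinct $u,u'\in U$,
$$\|x^T\beta_u-x^T\beta_{u'}\|_{L^2(P_1)}^2=h_1^2\|u-u'\|_2^2\ge h_1^2/2 .$$
Guess $u$ by choosing the function $x^T\beta_u$ nearest to $\widehat f$ in $L^2(P_1)$. When the guess is wrong, the squared distance from $\widehat f$ to the truth is at least $h_1^2/8$. The average risk is thus at least $(1-\pi)h_1^2/16=hR\pi/16$.

(ii) A linear score equals $\widehat v_0z_0+\widehat v^Tz$ plus a linear function of variables independent of $\bar z$. By (7), its loss given the data is at least
$$\tfrac12\big\{(\widehat v_0/R-1)^2+\pi\|\widehat v-\widehat v_0u\|_2^2\big\}.$$
If $\widehat v_0<R/2$, this is at least $1/8$. Otherwise guess the element of $U$ nearest to $\widehat v/\widehat v_0$; a wrong guess forces loss at least $\pi R^2/64$. The average risk is thus at least $\min\{1,\pi R^2\}/128$.

*Upper bounds.* Let $\widehat\Sigma$ be the matrix used in (3), formed from $m\in\{n_r,n_r+1\}$ individuals. Put
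$$\Delta=\widehat\beta-\beta^*,\qquad\xi=\widetilde{\mathbf y}-\widehat\Sigma\beta^*,\qquad V=\{v:\|v\|_0\le2s,\ \|v\|_2\le2R\}.$$
Comparing the criterion at $\widehat\beta$ and $\beta^*$ gives $\Delta^T\widehat\Sigma\Delta\le2\xi^T\Delta$. In the offset form of [9], this yields
$$\Delta^T\widehat\Sigma\Delta\le\sup_{v\in V}\big(4\xi^Tv-v^T\widehat\Sigma v\big).\tag{10}$$

Split the sums defining $\widetilde{\mathbf y}$ and $\widehat\Sigma$ by population, and put $\xi_k=\widetilde{\mathbf y}_k-\widehat\Sigma_k\beta^*$. The right side of (10) is at most $F_1+F_2$, where
$$F_k=\sup_{v\in V}\big(4\xi_k^Tv-v^T\widehat\Sigma_kv\big).$$
Completing the square gives $-4v^T\widehat\Sigma_k\beta^*-v^T\widehat\Sigma_kv\le4\beta^{*T}\widehat\Sigma_k\beta^*$. Hence
$$F_k\le B_k:=24R\|\widetilde{\mathbf y}_k\|_{(k)}+4\beta^{*T}\widehat\Sigma_k\beta^* .$$
We have $\mathbb E(\beta^{*T}\widehat\Sigma_k\beta^*)^2\le\pi_k^2+3\pi_k/m$. Also $D/n\le\delta/L$ by assumption, and $1/m\le\delta/L$ by (9). With Lemma 8, these give
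$$(\mathbb EB_k^2)^{1/2}\le CR\,(\pi_k+\delta/L),\qquad\mathbb E\|\xi_k\|_{(k)}^2\le C\pi_k\delta.\tag{11}$$

Call population $k$ small if $m\pi_k<64D/L$, and large otherwise. For a small population, (11) gives $\mathbb EF_k\le C\delta R/L$.

For a large population, apply Lemma 9 with $T=R$. On $\mathcal E_k$ we have $F_k\le C\sqrt R\,\|\xi_k\|_{(k)}^2/\pi_k$. Off $\mathcal E_k$ we use $B_k$ and the Cauchy–Schwarz inequality. Since $L\le\sqrt R$,
$$\mathbb EF_k\le C\sqrt R\,\delta+CR\,\pi_ke^{-m\pi_k/64}\le C\sqrt R\,\delta+CR/m\le C\delta R/L .$$
Therefore
$$\mathbb E\,\Delta^T\widehat\Sigma\Delta\le C\delta R/L.\tag{12}$$

(i) For $\widehat f_+$, the vector $\Delta$ is a symmetric function of the $m$ individuals in the augmented panel. By exchangeability, $\mathcal R(\widehat f_+)=\mathbb E\,\Delta^T\widehat\Sigma\Delta$, and (12) is the claim.

(ii) For $\widehat f_{\rm lin}$, the risk is $\sum_k\pi_k\mathbb E\,\Delta^T\Sigma_k\Delta$. A small population contributes at most $32R^2\pi_k\le C\delta R^2/L$. By Lemma 9 and (12), a large one contributes at most
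$$C\sqrt R\ \mathbb E\,\Delta^T\widehat\Sigma\Delta+64R^2\pi_ke^{-m\pi_k/32}\le C\delta R^2/L.\qquad\square$$

**Proof of Proposition 2.** (i) Put $m=n_r+1$ and $\ell=\lfloor m/2\rfloor$. Use (3) with $\widetilde{\mathbf y}=\ell^{-1}\sum_{i\le\ell}x_iy_i$, and with $\widehat\Sigma$ formed from all $n_r$ records and $x_{\rm new}$. The $m-\ell$ individuals whose responses are unused are exchangeable. So the risk is at most $2\,\mathbb E\,\Delta^T\widehat\Sigma\Delta$.

Now $\xi_k=m^{-1}\sum_{k_i=k}x_i\zeta_i$, where $\zeta_i=(m/\ell)y_i1\{i\le\ell\}-x_i^T\beta^*$. Hence
$$F_k\le B_k':=\frac4m\sum_{k_i=k}\zeta_i^2,\qquad(\mathbb EB_k'^2)^{1/2}\le C(\pi_k+1/m).$$
The second bound in (11) still holds, because it uses only Lemma 8 and the triangle inequality. Repeat the proof of (12) with $B_k'$, the threshold $64D$ and $T=e$. This gives $\mathbb EF_k\le C\delta$.

(ii) If $n_r\pi_k<64D$, predict zero in population $k$, at cost at most $64\delta$. Otherwise apply (3) to $(\widehat\Sigma_k,\widetilde{\mathbf y}_k)$, and use Lemma 9 with $T=e$.

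On $\mathcal E_k$, the inequality $\Delta^T\widehat\Sigma_k\Delta\le2\xi_k^T\Delta$ gives $\pi_k\Delta^T\Sigma_k\Delta\le C\|\xi_k\|_{(k)}^2/\pi_k$. This has mean at most $C\delta$. The complement contributes at most $64R^2\pi_ke^{-n_r\pi_k/32}\le C/n_r$, because $R^2\le e^D\le e^{n_r\pi_k/64}$. $\square$

**Proof of Corollary 3.** If $\Sigma\succeq\phi I$, then $\|\beta^*\|_2\le\phi^{-1/2}$. Theorem 1 gives the upper bounds.

For $j\in\{1,2\}$, suppose that $n_r\le(2c_1/3)N_j$. Run the lower bound proof of Theorem 1 starting from $R=(3\phi)^{-1/2}\ge e$. Since $L\le\frac12\log(1/\phi)$, we have $\pi=c_1\delta/L\ge3\phi^{j/2}\ge3\phi$. So (8) gives $\Sigma\succeq\phi I$.

If $R$ was decreased in that proof, then $\pi R^j\ge\pi R=ec_1$. If not, then $\pi R^j\ge1$. In either case the lower bound is a positive constant. $\square$

**Proof of Theorem 4.** Put $m=n_r+1$ and $M=2KR$. By exchangeability, $\mathcal R(\widehat f_+)$ is at most the mean of the supremum in (10).

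Give the $m$ members of the augmented panel unobserved responses $y_i$. Let $(x_i',y_i')$, $i\le m$, be a random subsample of the cohort, taken without replacement. If $\widetilde{\mathbf y}=\mathbb E[xy]$, take a fresh sample instead. Then $\xi$ is the conditional mean of $m^{-1}\sum_i(x_i'y_i'-x_iy_i)$ given the cohort and the augmented panel. Since $M\ge1$, Jensen's inequality gives
$$\mathcal R(\widehat f_+)\le\mathbb E\sup_{v\in V}\frac1m\sum_{i=1}^mW_i(v),\qquad W(v)=4(g'y'-gy)-g^2/M,$$
where $g=v^Tx$, $g'=v^Tx'$ and the $W_i$ are i.i.d. copies of $W$.

Fix $v\in V$ and set $t=c_2/(M\log m)$ with $c_2$ small. We have $\mathbb EW=-\mathbb Eg^2/M$, and $W$ is sub-exponential with norm at most $CM$. Let $E$ be the event that $|y|$, $|y'|$, $|g|/M$ and $|g'|/M$ are all at most $C\sqrt{\log m}$, with $C$ chosen so that $\mathbb P(E^c)\le m^{-2}$. On $E$,
$$|W|\le C\sqrt{\log m}\,(|g|+|g'|)\qquad\text{and}\qquad t|W|\le1 .$$
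Using $e^a\le1+a+a^2e^{|a|}$, and the Cauchy–Schwarz inequality on $E^c$, we obtain
$$\mathbb Ee^{tW}\le1-\frac tM\mathbb Eg^2+Ct^2\log m\ \mathbb Eg^2+\frac{Ct^2M^2}m\le1+\frac1m .$$
Therefore every finite set $\mathcal N\subset V$ satisfies
$$\mathbb E\max_{v\in\mathcal N}\frac1m\sum_iW_i(v)\le\frac{\log|\mathcal N|+1}{tm}.$$

Take an $R/(pm)$-net $\mathcal N$ of $V$ with $\log|\mathcal N|\le Cs\log(pm)$. On $V$, the function $W$ has Lipschitz constant at most
$$4\|x'\|_2|y'|+4\|x\|_2|y|+4R\|x\|_2^2/M,$$
whose mean is at most $CpK$. Passing from the net to $V$ thus costs at most $CKR/m$. $\square$

**Proof of Theorem 6.** *Upper bound.* Choose a maximal linearly independent set of support points of $x$, and a nonsingular square submatrix that uses all of them. Its determinant is a nonzero integer, and $|\mathbb E[y\mid x]|\le1$. By Cramer's rule and Hadamard's inequality, the regression function has a coefficient vector with entries at most $p^{p/2}$ in magnitude.

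The tables determine $\mathbb E[xy]$. Apply Theorem 4 with $s=p$, $R=p^{(p+1)/2}$ and $K=2\sqrt p$. The risk tends to zero for $n_r=\lceil p^{p/2+5}\rceil$.

*Lower bound.* Let $a_1,\dots,a_p$ be the rows of the matrix $A$ in Lemma 7(iii). Choose $v\in\{-1,1\}^p$ to match the signs of a row of $(A^T)^{-1}$ that contains its largest entry. Then $v=\sum_i\theta_ia_i$ with $\|\theta\|_1\ge p^{(1/2+o(1))p}$. Put $\pi=1/\|\theta\|_1$.

Let $Q$ give mass $\pi|\theta_i|/2$ to each of $\pm a_i$, and let $\Gamma=\mathbb E_Q[aa^T]$. Define $d$ by $a_i^Td=\frac12\mathrm{sign}(\theta_i)$ for all $i$. Then $\Gamma d=\pi v/2$. Consider two hypotheses:

- Under $H_0$, the haplotype law is $(1-\pi)Q+\pi\,\mathrm{Unif}\{v,-v\}$, and $\beta_0=(v_1/2,0,\dots,0)^T$.
- Under $H_1$, the haplotype law is $Q$, and $\beta_1=(1-\pi)\beta_0+d$.

In both cases $|x^T\beta|\le1$ almost surely, so both define laws in $\mathcal G_p$. In both cases
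$$2\,\mathbb E[xy]=(1-\pi)\Gamma\beta_0+\pi v/2 .$$
Both laws are invariant under $(x,y)\mapsto(-x,-y)$, so the law of $(x_j,y)$ is determined by $\mathbb E[x_jy]$. The two hypotheses therefore give identical tables.

On the support of $Q$ we have $|a^T(\beta_1-\beta_0)|\ge(1-\pi)/2$. Hence
$$\mathbb E_{H_1}\{x^T(\beta_1-\beta_0)\}^2\ge(1-\pi)^2/8 .$$
The law of $(\mathbf X_r,x_{\rm new})$ under $H_0$ is at least $(1-\pi)^{2n_r+2}$ times its law under $H_1$. So the two risks of any predictor sum to at least $(1-\pi)^{2n_r+4}/16$. If $2n_r+4\le\|\theta\|_1/2$, one of them is at least $1/64>1/100$. $\square$
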